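\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{A Short Proof of Finite-Time Convergence\\ for CVaR Deep Optimal Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stopping policy can be trained for Conditional Value at Risk (CVaR) by taking the reward quantile and the gradient from a single batch. Jeong and Hong proved a finite-time stationarity theorem for this update. Its difficult step is an $O(1/B)$ bound on the mean squared error of the quantile of $B$ unbounded rewards. We give a simpler proof of the full theorem. One deterministic inequality bounds the squared error by a rational function of a uniform order statistic, and the expectation of that function is computed exactly. The proof needs no concentration inequality, no integration of tail probabilities, no exceptional event, and no leave-one-out argument. All constants are in closed form. The method also covers every batch size and, for large enough batches, rewards that are only integrable.
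\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{CVaR deep optimal stopping.}
When bad stopping outcomes are costly, one may prefer to maximize the mean of the worst $\beta$-fraction of rewards, known as CVaR~\citep{rockafellar2002}. \citet{jeong2026} bring this objective to deep optimal stopping~\citep{becker2019,venkata2023} with an algorithm called Distribution-Informed Optimal Stopping (DIOS). Each iteration estimates the $\beta$-quantile by an order statistic of $B$ stopped rewards, and inserts it into a pathwise gradient computed on the same trajectories. Their main guarantee~\citep[Theorem~4.2]{jeong2026} bounds the mean squared quantile error by $O(1/B)$, and the average expected squared gradient over $K$ iterations by $O(1/K+1/B)$. This is the theorem that we reprove.

\paragraph{Three estimates in the existing proof.}
The hypotheses make the reward distribution function grow linearly on a window around the quantile. Beyond the window, only nonnegativity and a second moment are available. The proof in~\citep[Appendix~B]{jeong2026} therefore separates cases according to where the order statistic falls.
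\begin{itemize}[leftmargin=3em,itemsep=2pt,topsep=2pt]
\item[\textbf{(E1)}] \textbf{Inside the window.} Hoeffding's inequality~\citep{hoeffding1963} gives a tail bound above a cutoff of order $1/B$, and this bound is integrated.
\item[\textbf{(E2)}] \textbf{Leaving the window.} Hoeffding's inequality bounds the probability of falling on either side.
\item[\textbf{(E3)}] \textbf{Above the window.} The squared order statistic is dominated by the sum of all squared samples. Each sample is decoupled from the event by a leave-one-out count, to which Hoeffding's inequality is applied again.
\end{itemize}
The resulting polynomial factors in $B$ are then absorbed by exponential decay.

\paragraph{Moments of sample quantiles.}
Convergence of the moments of sample quantiles is classical~\citep{bickel1967}, as is their representation through Beta-distributed uniform order statistics~\citep{david2003}. The closest argument we know is that of \citet[Lemmas~3, 4, 7 and~8]{cardone2022}. They use this representation, bound the quantile function by a moment of the distribution, and integrate that bound against the Beta density. We use these three ideas too. Their mean squared error bound still comes from a division into two events. One is handled by a Taylor expansion, and the other by Cauchy--Schwarz, a fourth moment of the order statistic, and sub-Gaussian concentration. They obtain the sharp leading term, but they assume a differentiable density, which is not available here.

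\paragraph{One weighted inequality: replacing (E1)--(E3).}
We combine the local and global information \emph{before} taking any expectation. The quantile function satisfies
\[
\bigl(F^{-1}(z)-F^{-1}(\beta)\bigr)^2\le A^2\,w(z)\quad\text{for all }z\in(0,1),
\qquad w(z):=\frac{(z-\beta)^2}{1-z},
\]
with an explicit $A$. The numerator of $w$ reflects the growth near the quantile, and the denominator reflects the second moment. Since $w$ is a linear combination of $1$, $z$ and $1/(1-z)$, two elementary integrals give its mean at a uniform order statistic.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=2em,itemsep=2pt,topsep=2pt]
\item We prove the weighted inequality (Lemma~\ref{lem:weighted}) and deduce the quantile error bound from one exact computation (Lemma~\ref{lem:mse}). This is where the simplification lies.
\item We give a self-contained proof of the convergence theorem with closed-form constants (Theorem~\ref{thm:conv}). The passage from quantile error to stationarity is a condensed form of the argument in~\citep{jeong2026}. It rests on the Rockafellar--Uryasev inequality~\citep{rockafellar2002} and the standard analysis of stochastic gradients, possibly biased~\citep{ghadimi2013,ajalloeian2020}. We claim no new idea in that part.
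\end{itemize}

\section{Stopping policies and CVaR}
\label{sec:setup}

We keep the setting and notation of~\citep{jeong2026}.

\subsection{Stochastic stopping policies}

\paragraph{Setup.}
A Markov process $(S_t)_{t=0}^T$ in $\R^d$ generates rewards $R_t=g_t(S_t)\ge0$, with $g_t$ Borel. Policies are indexed by $\theta$ in an open set $\Theta\subset\R^p$, and the law of the process is the same for all $\theta$. A policy that reaches time $t$ stops there with probability $\phi_t^\theta(S_t)$, where $\phi_T^\theta\equiv1$. Given the trajectory, its stopping time $\tau_\theta$ thus equals $t$ with probability
$\psi_t^\theta:=\phi_t^\theta(S_t)\prod_{s<t}(1-\phi_s^\theta(S_s))$.
Hence, for every Borel $h\ge0$,
\begin{equation}
\label{eq:mixture}
\E[h(R_{\tau_\theta})]=\E\Bigl[\sum_{t=0}^T\psi_t^\theta\,h(R_t)\Bigr].
\end{equation}

\begin{assumption}[Bounded policy derivatives]
\label{asm:smooth}
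Almost surely, the maps $\theta\mapsto\psi_t^\theta$ are differentiable on $\Theta$ and satisfy $\|\nabla_\theta\psi_t^\theta\|\le C_\psi$ for all $t$ and $\theta$.
\end{assumption}

\begin{assumption}[Square-integrable rewards]
\label{asm:l2}
$M:=\max_{0\le t\le T}\|R_t\|_{L^2}<\infty$.
\end{assumption}

The policy assumption in~\citep{jeong2026} consists of Assumption~\ref{asm:smooth} and further conditions on $\phi^\theta$, which we will not need.

\subsection{Quantiles and the CVaR objective}

For a distribution function $F$ and $z\in(0,1)$, write $F^{-1}(z):=\inf\{x:F(x)\ge z\}$. This function is nondecreasing, and right-continuity of $F$ gives
\begin{equation}
\label{eq:inverse}
F^{-1}(z)\le x\iff z\le F(x).
\end{equation}
In particular, $F^{-1}$ maps a uniform variable on $(0,1)$ to a variable with distribution function $F$, whether or not $F$ has atoms.

Throughout, the tail level $\beta\in(0,1)$ is fixed. With $F_\theta$ the distribution function of $R_{\tau_\theta}$, the reward quantile and the objective are
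\[
\nu^*(\theta):=F_\theta^{-1}(\beta),
\qquad
V_\beta(\theta):=\CVaR_\beta(R_{\tau_\theta})=\frac1\beta\int_0^\beta F_\theta^{-1}(z)\,dz.
\]

\section{Quantile estimation without concentration}
\label{sec:quantile}

This section concerns a single random variable $X\ge0$ with distribution function $F$ and quantile $q:=F^{-1}(\beta)$. Appendix~\ref{app:proofs} contains the proofs for this section and the next.

\subsection{A weighted bound on the quantile function}

For $Q\ge0$ and $f_-,\delta_0>0$, consider the moment condition
\begin{equation}
\label{eq:moment}
\E[X^2]\le(1-\beta)Q^2
\end{equation}
and the growth condition
\begin{equation}
\label{eq:growth}
F(q+u)\ge\beta+f_-u,\qquad F(q-u)\le\beta-f_-u\qquad(0\le u\le\delta_0).
\end{equation}
Put
\begin{equation}
\label{eq:A}
A:=\frac{\max\{1,Q/\delta_0\}}{f_-}.
\end{equation}

\begin{lemma}[Weighted quantile bound]
\label{lem:weighted}
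Condition~\eqref{eq:moment} implies $0\le q\le Q$. If~\eqref{eq:growth} also holds, then
\begin{equation}
\label{eq:weighted}
\sqrt{1-z}\,\bigl|F^{-1}(z)-q\bigr|\le A\,|z-\beta|\qquad\text{for every }z\in(0,1).
\end{equation}
\end{lemma}

\subsection{Mean squared error of an order statistic}

\begin{lemma}[Quantile error]
\label{lem:mse}
Assume~\eqref{eq:moment} and~\eqref{eq:growth}. Let $X_{(m)}$ be the $m$-th smallest of $B$ independent copies of $X$, where $1\le m<B$ and $|m-\beta B|\le1$. Then
\[
\E[(X_{(m)}-q)^2]\le\frac{2A^2}{B}.
\]
\end{lemma}

\section{Convergence of DIOS}
\label{sec:dios}

\subsection{The update}

For each batch size $B$, choose a rank $m_B\in\{1,\dots,B\}$ with $|m_B-\beta B|\le1$. A \emph{batch at $\theta$} consists of $B$ independent copies of the pair $((S_t)_{t=0}^T,\tau_\theta)$, marked by superscripts $(i)$. It determines the $m_B$-th smallest stopped reward $\widehat\nu$ and the function
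\[
\widehat g(\nu):=-\frac1{\beta B}\sum_{i=1}^B\sum_{t=0}^T(\nu-R_t^{(i)})^+\,\nabla_\theta\psi_t^{\theta,(i)},\qquad\nu\in\R.
\]
Write $\mathcal H_k$ for the history before iteration $k$, including the possibly random starting point $\theta_0$. Conditionally on $\mathcal H_k$, DIOS draws a batch at $\theta_k$. With $\nu_k$ and $\widehat g_k$ denoting $\widehat\nu$ and $\widehat g$ for this one batch, the update at a fixed tail level is
\begin{equation}
\label{eq:update}
\theta_{k+1}=\theta_k+\eta\,\widehat g_k(\nu_k).
\end{equation}

\subsection{Finite-time convergence}

\begin{assumption}[{Convergence regime~\citep[Assumption~4.1]{jeong2026}}]
\label{asm:conv}
For some nonempty open convex $U\subset\Theta$ and positive numbers $\nu_-,f_-,\delta_0,L_V$, the following hold with $\Theta_{\nu_-}:=\{\theta\in U:\nu^*(\theta)\ge\nu_-\}$.
\begin{enumerate}[label=\textbf{(\alph*)},leftmargin=2em,itemsep=1pt,topsep=1pt]
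\item $F_\theta$ satisfies~\eqref{eq:growth} at $q=\nu^*(\theta)$ whenever $\theta\in\Theta_{\nu_-}$.
\item On $U$, the objective $V_\beta$ is differentiable with an $L_V$-Lipschitz gradient.
\end{enumerate}
\end{assumption}

Take $Q:=M\sqrt{(T+1)/(1-\beta)}$ in~\eqref{eq:A}, let $\Lambda:=(T+1)C_\psi/\beta$, and set
\begin{equation}
\label{eq:constants}
B_0:=\Bigl\lfloor\frac1{1-\beta}\Bigr\rfloor+1,
\qquad C_\nu:=2A^2,
\qquad C_g:=\Lambda^2\bigl(\sqrt{C_\nu}+Q\bigr)^2.
\end{equation}
These constants are functions of $\beta,T,M,C_\psi,f_-,\delta_0$ alone, so the next statement contains~\citep[Theorem~4.2]{jeong2026}.

\begin{theorem}[Finite-time convergence]
\label{thm:conv}
Let Assumptions~\ref{asm:smooth}, \ref{asm:l2} and~\ref{asm:conv} hold. Run~\eqref{eq:update} for $K\ge1$ iterations with $B\ge B_0$ and $0<\eta\le1/L_V$, and assume that $\theta_0,\dots,\theta_K\in\Theta_{\nu_-}$ almost surely. Write $D_0:=\sup_\Theta V_\beta-\E[V_\beta(\theta_0)]$. Then:
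\begin{enumerate}[label=\textbf{(\alph*)},leftmargin=2em,itemsep=3pt,topsep=3pt]
\item $\displaystyle\max_{0\le k<K}\E\bigl[(\nu_k-\nu^*(\theta_k))^2\bigr]\le\frac{C_\nu}{B}$.
\item $\displaystyle\frac1K\sum_{k=0}^{K-1}\E\bigl[\|\nabla V_\beta(\theta_k)\|^2\bigr]\le\frac{2D_0}{\eta K}+\frac{C_g}{B}$.
\end{enumerate}
In particular,
\begin{equation}
\label{eq:conv}
\min_{0\le k<K}\E\bigl[\|\nabla V_\beta(\theta_k)\|^2+(\nu_k-\nu^*(\theta_k))^2\bigr]
\le\frac{2D_0}{\eta K}+\frac{C_g+C_\nu}{B}.
\end{equation}
Given $\epsilon>0$, suitable $K$ and $B$ make the right side at most $\epsilon$. As $\epsilon\to0$ with the other parameters fixed, both can be taken $O(\epsilon^{-1})$. Thus $KB=O(\epsilon^{-2})$ trajectories suffice, as long as the iterates stay in $\Theta_{\nu_-}$.
\end{theorem}

\begin{remark}
\label{rem:extensions}
Two hypotheses can be relaxed by the same method. The theorem holds for every $B\ge1$ with $C_\nu$ and $C_g$ unchanged. With other constants, it also holds for $B\ge4/(1-\beta)$ when the rewards are only integrable. Appendix~\ref{app:extensions} proves both claims, neither of which is needed for Theorem~\ref{thm:conv}.
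\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The growth condition and the second moment combine into one pointwise bound on the quantile function. The quantile error in DIOS is then controlled by the mean and one inverse moment of a Beta variable, and the convergence theorem of Jeong and Hong follows without concentration estimates.

\paragraph{Limitations and future work.}
The constant $C_\nu$ involves the second moment of the rewards, so we do not recover the sharp leading term known for smooth densities~\citep{cardone2022}. As in~\citep{jeong2026}, the tail level is fixed, the iterates are assumed to stay in $\Theta_{\nu_-}$, and the conclusion is stationarity rather than optimality. An analysis of annealed tail levels would be a natural next step. The results of~\citep{jeong2026} on Markov optimality and score-function estimators play no role in the convergence theorem, and we do not revisit them.

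\appendix

\section{Proofs}
\label{app:proofs}

The dependencies form a chain: Lemma~\ref{lem:weighted} $\to$ Lemma~\ref{lem:mse} $\to$ Theorem~\ref{thm:conv}.

\subsection*{Proof of Lemma~\ref{lem:weighted}}

\begin{proof}
Let $x:=F^{-1}(z)$ and $\Delta:=|x-q|$. Since $F^{-1}$ is nonnegative and nondecreasing,
\[
(1-z)x^2\le\int_0^1F^{-1}(y)^2\,dy=\E[X^2]\le(1-\beta)Q^2.
\]
The case $z=\beta$ gives $0\le q\le Q$. So $\sqrt{1-z}\,x$ and $\sqrt{1-z}\,q$ both lie in $[0,Q]$, and $\sqrt{1-z}\,\Delta\le Q$.

Let $0<u<\min\{\Delta,\delta_0\}$. Then $x>q+u$ or $x<q-u$. By~\eqref{eq:inverse} and~\eqref{eq:growth}, it follows that $z>F(q+u)\ge\beta+f_-u$ or $z\le F(q-u)\le\beta-f_-u$. Hence $f_-\min\{\Delta,\delta_0\}\le|z-\beta|$, and
\[
\sqrt{1-z}\,\Delta\le\min\{\Delta,Q\}\le\max\{1,Q/\delta_0\}\min\{\Delta,\delta_0\}\le A|z-\beta|.\qedhere
\]
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:mse}}

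\begin{proof}
Generate the sample by applying $F^{-1}$ to $B$ independent uniform variables. By monotonicity, $X_{(m)}=F^{-1}(Z)$, where $Z$ is the $m$-th smallest of them. The density of $Z$ is $m\binom Bm z^{m-1}(1-z)^{B-m}$. With $r:=m/B<1$, the formula $\int_0^1z^a(1-z)^b\,dz=a!\,b!/(a+b+1)!$ gives
\[
\E[Z]=\frac m{B+1}=r-\frac r{B+1},
\qquad
\E\Bigl[\frac1{1-Z}\Bigr]=\frac B{B-m}=\frac1{1-r}.
\]
Since
\[
w(z)=\frac{(z-\beta)^2}{1-z}=\frac{(1-\beta)^2}{1-z}+2\beta-1-z,
\]
we obtain
\[
\E[w(Z)]=w(r)+\frac r{B+1}=\frac{(m-\beta B)^2}{B(B-m)}+\frac r{B+1}\le\frac2B.
\]
Finally, $(X_{(m)}-q)^2\le A^2w(Z)$ by Lemma~\ref{lem:weighted}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:conv}}

\begin{proof}
\emph{Quantile error.}
For each $\theta\in\Theta$, \eqref{eq:mixture} gives $\E[R_{\tau_\theta}^2]\le(T+1)M^2=(1-\beta)Q^2$. Thus~\eqref{eq:moment} holds, and $0\le V_\beta(\theta)\le\nu^*(\theta)\le Q$ by Lemma~\ref{lem:weighted}. Also $m_B\le\beta B+1<B$ because $B\ge B_0$. Now fix $\theta\in\Theta_{\nu_-}$ and put $q:=\nu^*(\theta)$. For a batch at $\theta$, Lemma~\ref{lem:mse} gives
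\begin{equation}
\label{eq:nu-error}
\E[(\widehat\nu-q)^2]\le C_\nu/B.
\end{equation}
Applying this at $\theta=\theta_k$, conditionally on $\mathcal H_k$, proves (a).

\emph{Gradient error.}
Keep $\theta$ and $q$ fixed. For every $\vartheta\in U$ we have the Rockafellar--Uryasev inequality
\[
V_\beta(\vartheta)
=q-\frac1\beta\int_0^\beta\bigl(q-F_\vartheta^{-1}(z)\bigr)\,dz
\ge q-\frac1\beta\int_0^1\bigl(q-F_\vartheta^{-1}(z)\bigr)^+dz=:W(\vartheta).
\]
Equality holds at $\vartheta=\theta$, since $F_\theta^{-1}$ is nondecreasing and equals $q$ at $\beta$. By~\eqref{eq:mixture},
\[
W(\vartheta)=q+\E\Bigl[-\frac1\beta\sum_{t=0}^T(q-R_t)^+\psi_t^\vartheta\Bigr].
\]
As $0\le(q-R_t)^+\le Q$, the gradient of the integrand has norm at most $\Lambda Q$, so dominated convergence lets us differentiate under the expectation. The differentiable function $V_\beta-W$ is minimized at the interior point $\theta$. Therefore $\nabla V_\beta(\theta)=\nabla W(\theta)=\E[\widehat g(q)]$.

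The vector $\widehat g(q)$ is an average of $B$ independent, identically distributed vectors of norm at most $\Lambda Q$. Moreover, $\nu\mapsto\widehat g(\nu)$ is $\Lambda$-Lipschitz for almost every batch. The triangle inequality in $L^2$ and~\eqref{eq:nu-error} give
\begin{equation}
\label{eq:g-error}
\|\widehat g(\widehat\nu)-\nabla V_\beta(\theta)\|_{L^2}
\le\Lambda\|\widehat\nu-q\|_{L^2}+\|\widehat g(q)-\E[\widehat g(q)]\|_{L^2}
\le\frac{\Lambda(\sqrt{C_\nu}+Q)}{\sqrt B}=\sqrt{\frac{C_g}B}.
\end{equation}
No independence between $\widehat\nu$ and $\widehat g$ is used.

\emph{Ascent.}
Write $v_k:=\nabla V_\beta(\theta_k)$ and $\widehat v_k:=\widehat g_k(\nu_k)$. The segment from $\theta_k$ to $\theta_{k+1}$ lies in $U$. Integrating the $L_V$-Lipschitz gradient along it and using $L_V\eta\le1$,
\[
V_\beta(\theta_{k+1})-V_\beta(\theta_k)
\ge\eta\langle v_k,\widehat v_k\rangle-\frac\eta2\|\widehat v_k\|^2
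=\frac\eta2\bigl(\|v_k\|^2-\|\widehat v_k-v_k\|^2\bigr).
\]
By~\eqref{eq:g-error}, applied conditionally on $\mathcal H_k$, we have $\E[\|\widehat v_k-v_k\|^2]\le C_g/B$. Take expectations and sum over $k<K$. The left side telescopes to at most $D_0\le Q<\infty$, and division by $\eta K/2$ gives (b).

A minimum is at most an average, so (a) and (b) imply~\eqref{eq:conv}. For the last claim, take $K=1+\lceil4D_0/(\eta\epsilon)\rceil$ and $B=B_0+\lceil2(C_g+C_\nu)/\epsilon\rceil$.
\end{proof}

\section{Small batches and integrable rewards}
\label{app:extensions}

In the proof of Theorem~\ref{thm:conv}, Assumption~\ref{asm:l2} and the condition $B\ge B_0$ serve only to establish $\nu^*(\theta)\le Q$ and~\eqref{eq:nu-error}. To prove Remark~\ref{rem:extensions}, it is therefore enough to recover these two bounds.

\paragraph{Every batch size.}
The only rank missing from Lemma~\ref{lem:mse} is $m=B$. In that case $|m-\beta B|\le1$ gives $1-\beta\le1/B$. Since $F\le1$, condition~\eqref{eq:growth} forces $f_-\delta_0\le1-\beta$, and so $A\ge BQ$. By nonnegativity,
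\[
\E[(X_{(B)}-q)^2]\le B\,\E[X^2]+q^2\le2Q^2\le2A^2/B.
\]

\paragraph{Integrable rewards.}
Suppose only that each $R_t$ is integrable. Redefine $Q:=\sum_t\E[R_t]/(1-\beta)$, and define $A$ from it by~\eqref{eq:A}. For $X=R_{\tau_\theta}$ we have $(1-z)F^{-1}(z)\le\E[X]\le(1-\beta)Q$. The proof of Lemma~\ref{lem:weighted}, with $1-z$ in place of $\sqrt{1-z}$, then gives $q\le Q$ and, under~\eqref{eq:growth},
\[
|F^{-1}(z)-q|\le A\,\frac{|z-\beta|}{1-z}=A\,\Bigl|\frac{1-\beta}{1-z}-1\Bigr|.
\]
Assume $s:=(1-\beta)B\ge4$, and put $m:=m_B$ and $n:=B-m$, so that $n-1\ge s-2\ge s/2$. For $Z$ as in the proof of Lemma~\ref{lem:mse}, the variable $1/(1-Z)$ has mean $B/n$ and second moment $B(B-1)/(n(n-1))$. Its variance is therefore $Bm/(n^2(n-1))$. Adding squared bias and variance,
\[
\E\Bigl[\Bigl(\frac{1-\beta}{1-Z}-1\Bigr)^2\Bigr]
=\frac{(m-\beta B)^2}{n^2}+\frac{(1-\beta)^2Bm}{n^2(n-1)}
\le\frac4{s^2}+\frac8s\le\frac9s.
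\]
Hence Theorem~\ref{thm:conv} holds with $B_0=\lceil4/(1-\beta)\rceil$, $C_\nu=9A^2/(1-\beta)$, and $C_g=\Lambda^2(\sqrt{C_\nu}+Q)^2$.

\end{document}
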